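# Collaborative Learning with a Speed-Limited Drone: Tight Bounds on Range and Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drone that aggregates the models of moving devices must keep most of the training data within radio range. This paper asks how fast it must fly to do so. Suppose that in every round some disc of radius $r$ contains all but a fraction $\beta<1/2$ of the data, and that the drone is $1+\delta$ times as fast as the devices. Equal speed is insufficient, even when the entire motion is known in advance, because the disc can outrun every device. The optimal worst-case range is shown to be $\Theta(r(1+\beta^2/\delta))$ for a causal drone and $\Theta(r(1+\beta^{3/2}/\sqrt\delta))$ for a drone that knows the future. The transition occurs when the drone foresees device movements of length $\Theta(r(1+\beta^2/\delta))$. All these constants are absolute. Over a fading uplink with path loss exponent $\alpha$, the corresponding transmit power margins are $\Theta(\delta^{-\alpha})$ and $\Theta(\delta^{-\alpha/2})$. Causality therefore asymptotically doubles the margin in decibels.

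## I. Introduction

Vehicles and robots that train a shared model far from fixed infrastructure can use a drone as their aggregator. The drone's position determines which updates arrive, and hence how well the model trains. Its speed is limited, so a good position may be out of reach when it is needed. Additional transmit power must then cover the remaining distance.

Building on [2], Boloursaz Mashhadi et al. [1] bound the training loss in terms of the drone trajectory and minimize the bound under a speed limit. They derive an approximate velocity rule, which they interpret as a weighted average of the device velocities. This suggests that matching the speed of the devices should suffice. The speed actually required is not analyzed there.

Related questions arise in computational geometry. The rectilinear median [3] and the projection median [4] approximate the median of moving points at speed ratios $\sqrt2$ and $4/\pi$. Kinetic clustering with outliers is studied in [5], without a speed limit on the centers. Rote [6] shows that an imprecisely observed target can gain a distance $\Theta(T^{1/3})$ on an equally fast pursuer in time $T$, and [7] treats relative observation errors. That loss disappears with exact observations. In the mobile server problem [8], the competitive ratio for cumulative cost is $\Omega(1/\delta)$ and $O(\delta^{-3/2})$ at speed ratio $1+\delta$. It becomes constant when the requests come from a client no faster than the server. In the present problem, all positions are known exactly and no device is faster than the drone. The difficulty comes from the changing membership of the majority.

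We determine the cost of this difficulty up to constant factors:

- We give matching upper and lower bounds on the required range, in both the speed advantage and the fraction of stray data. The bounds are uniform in the number of devices and their dataset sizes.
- We find how much knowledge of the future is needed. A preview below an explicit scale improves the range by at most a constant factor. A constant multiple of that scale is as good as knowing everything.
- At equal speeds, we show that the range grows as $T^{1/2}$ over $T$ rounds for a causal drone, and as $T^{1/3}$ with full knowledge.
- We obtain tight power margins for the learning model of [1].

Section II describes the model, and Section III states the main theorem and the algorithms. Section IV derives the consequences, and Section V concludes. The main proof is in the Appendix.

**Notations:** $|\cdot|$ is the Euclidean norm and $B(x,R)$ is a closed disc. The letters $c,C$ denote positive absolute constants that may change between lines. We write $f\asymp g$ for $cg\le f\le Cg$. The support function of a set $\mathcal E$ is $\theta\mapsto\sup_{p\in\mathcal E}\theta\cdot p$.

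## II. System Model

There are $N$ devices. Device $i$ holds $D_i$ of the $D$ samples, so its share of the data is $\pi_i=D_i/D$. In round $t$ it is at $u_{i,t}\in\mathbb R^2$, and the drone is at altitude $H>0$ above $p_t\in\mathbb R^2$. As in [1], the packet error rate is

$$e_{i,t}=1-\exp\!\Big(-\frac{\gamma}{G}\big(|p_t-u_{i,t}|^2+H^2\big)^{\alpha/2}\Big). \tag{1}$$

Here $\gamma$ collects the link parameters, taken equal across devices, and $G$ multiplies the nominal transmit power.

Let $\bar e_t=\sum_i\pi_ie_{i,t}$. The objective in [1] is the asymptotic trajectory loss

$$\mathrm{ATL}=\sum_{t=1}^T(J_t+K_t)\prod_{t'=t+1}^T\Phi_{t'},$$

where

$$\Phi_t=1-\frac\mu L+\frac{4\mu c_2}{L}\bar e_t,\qquad J_t=\frac{2c_1}{L}\bar e_t,\qquad K_t=\frac{\eta M}{2LD}\sum_i\pi_i(1-e_{i,t})\sigma_i^2 .$$

The constants $\mu\le L$, $c_1$, $c_2$ and $\eta$ describe the loss function, $M$ is the input dimension, and $\sigma_i^2$ is the sensor noise variance. A trajectory must satisfy the contraction constraint $\Phi_t<1$, which is equivalent to $\bar e_t<1/(4c_2)$. The drone must therefore hear a prescribed share of the data in every round.

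To isolate the geometry of this requirement, fix $0<\beta<1/2$. Call $x$ an **$R$-hub** of a configuration if the devices in $B(x,R)$ hold a share of at least $1-\beta$. Any two groups with such a share have a device in common. If devices move at most $v$ per round, an $R$-hub $x$ of round $t$ and an $R'$-hub $x'$ of round $t'$ therefore satisfy

$$|x-x'|\le R+R'+v|t-t'|. \tag{2}$$

## III. Trajectory Optimization

The analysis uses three assumptions.

I) Each device moves at most $v$ per round. The drone moves at most $(1+\delta)v$ per round, chooses its starting point, and need not return to it.

II) Every round has an $r$-hub, where $r\ge v$. Device motions satisfying I and II are called *admissible*.

III) The drone follows a deterministic rule with *preview* $\Lambda$. That is, $p_t$ depends on the parameters and on the exact device positions up to round $t+\Lambda$. The rule is *causal* if $\Lambda=0$, and $\Lambda=\infty$ means full knowledge.

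A rule has *range* $R$ if $p_t$ is an $R$-hub in every round of every admissible motion. Let $R_\Lambda$ be the infimum of the ranges that can be achieved for every $N$ and every choice of shares. Put

$$W_*=1+\beta^2/\delta .$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $0<\beta<1/2$ and $0<\delta\le1$,*

$$R_\Lambda\asymp
\begin{cases}
r\,\big(1+\beta^2/\delta\big), & \text{if } \Lambda v\le c\,rW_*,\\[4pt]
r\,\big(1+\beta^{3/2}/\sqrt\delta\big), & \text{if } \Lambda v\ge C\,rW_*.
\end{cases}$$

*The terms depending on $\delta$ are already forced by $\lceil1/\beta\rceil$ devices with equal shares.*

*Proof.* See the Appendix. ∎

Thus a range of $O(r)$ requires a speed advantage of order $\beta^2$ without preview, and of order $\beta^3$ with it. No finite range suffices indefinitely at equal speeds.

The two lower bounds have different causes. In the first, the majority travels around a circle while its members take turns cutting across chords and rejoining at the front. The hub then moves faster than any device, and knowing this in advance does not help. In the second, a single device strays far to one side of a fast-moving group. A small turn of the group can put that device either ahead or behind, and a causal drone must be ready for both.

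Neither effect exists on a line. There, the lower weighted median moves at most $v$ per round and is always a $2r$-hub.

### A. Trajectory without preview

Both algorithms use a moving convex set that is nearly a disc around the majority, yet moves slowly enough to be followed. An **escort** of radius $W$ and slack $\zeta$ is a causally computed sequence of compact convex sets $\mathcal E_t$ and points $m_t$, with each $m_t$ within $r$ of an $r$-hub of round $t$, such that

$$B(m_t,W-\zeta)\subset\mathcal E_t\subset B(m_t,W+\zeta), \tag{3}$$

$$\mathcal E_t\subset\mathcal E_{t+1}+B\big(0,(1+\delta)v\big). \tag{4}$$

**Lemma 1.** *There is an absolute constant $C_0\ge240$ such that an escort of slack $\zeta=120\beta r$ exists for every $W\ge C_0rW_*$.*

*Proof.* See Appendix A. ∎

For small $\beta$, the escort is a body of constant width. Its support function in direction $\theta$ is $W$ plus an M-estimate, in the sense of Huber [9], of the projected device positions. Distant devices are discounted gradually enough to respect the speed limit, but strongly enough to preserve convexity.

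> **Algorithm 1: Causal trajectory**
>
> **Initialize:** an escort of radius $W=C_0rW_*$, and $p_0=m_0$.
>
> **For** $t=1,2,\dots$: move to the point of $\mathcal E_t$ nearest to $p_{t-1}$.

This update is Moreau's catching-up scheme [10]. It obeys the speed limit by (4). By (3), its range is at most $W+\zeta+2r\le CrW_*$.

### B. Trajectory with preview

A drone with preview can stay inside a future escort while remaining near the present majority.

> **Algorithm 2: Trajectory with preview**
>
> **Initialize:** $n=\lceil C_0rW_*/v\rceil$, $\ell=(1+\delta)vn$, an escort of radius $\ell+3\zeta$, and the waypoint $a_0=m_0$, which is called *free*.
>
> **For** $k=1,2,\dots$:
> 1. Let $b_k$ be the point of $B(a_{k-1},\ell)$ nearest to $m_{kn}$.
> 2. If $b_k\in\mathcal E_{(k+1)n}$, set $a_k=b_k$ and call it *free*. Otherwise, let $a_k$ be the point of $B(a_{k-1},\ell)\cap\mathcal E_{(k+1)n}$ nearest to $m_{kn}$, and call it *forced*.
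> 3. Fly from $a_{k-1}$ to $a_k$ in $n$ rounds. If either is forced, fly straight at constant speed. If both are free, use the path constructed in Appendix B.

The algorithm needs a preview of $2n$ rounds. Appendix B shows that it stays within $C\sqrt{\ell\zeta}$ of $m_t$.

## IV. Results and Analysis

### A. Drone and devices of equal speed

**Corollary 1.** *Let $\delta=0$, let training last $T\ge1$ rounds, and put $\tau=vT/r$. The optimal range is $\asymp r(1+\beta\tau^{1/2})$ for a causal drone and $\asymp r(1+\beta\tau^{1/3})$ with full knowledge.*

*Proof.* Take $r=1$. If $\tau\le1$, hovering at the initial hub has range $2$. Otherwise, simulate Algorithm 1 with $\delta'=\beta\tau^{-1/2}$, or Algorithm 2 with $\delta'=\beta\tau^{-2/3}$, freezing the devices after round $T$. Divide each step by $1+\delta'$. The trajectory changes by at most $\delta'\tau$, which gives the upper bounds.

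Conversely, suppose range $R$ is achievable for $T$ rounds. Necessarily $R\ge1$ (see the start of the Appendix). On an infinite motion, restart the rule every $T$ rounds. By (2), the jump at each restart has length at most $2R$. Cancel it by an offset that decreases linearly to zero over the next $T$ rounds. The new rule has range $3R$ and speed advantage $\delta'=2R/\tau$, and it is causal if the original rule is.

If $\delta'>1$, then $R\ge\max\{1,\tau/2\}$, which suffices. Otherwise, Theorem 1 gives $R\ge c\beta^2\tau/R$ in the causal case, and $R\ge c\beta^{3/2}(\tau/R)^{1/2}$ with full knowledge. ∎

### B. Packet error and transmit power effects

Write $e(d)$ for the error rate (1) at horizontal distance $d$ with $G=1$. Fix the link parameters, $v$, a constant $c_2>1/4$, and a level $b$ with

$$e(v)<b<\min\{1/2,\ 1/(4c_2)\}.$$

A *reference trajectory* is a sequence of positions, subject to no speed limit, that achieves $\bar e_t\le b$ in every round with $G=1$. Consider all swarms, and all their motions of speed at most $v$ that admit a reference trajectory. Let $G^*$ be the infimum of the power factors with which the speed-limited drone can guarantee $\Phi_t<1$ in every round.

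**Corollary 2.** *Up to factors depending on the fixed parameters, $G^*$ is as follows.*

| Regime | Causal | Full knowledge |
|---|---|---|
| $\delta\to0$, unlimited horizon | $\delta^{-\alpha}$ | $\delta^{-\alpha/2}$ |
| $\delta=0$, $T\to\infty$ | $T^{\alpha/2}$ | $T^{\alpha/3}$ |

*With a power factor of the same order, every $e_{i,t}$ is at most its value on every reference trajectory. If $\eta M\sigma_i^2\le4c_1D$ for all $i$, the ATL is then also at most that of every reference trajectory.*

*Proof.* For the upper bounds, choose $\beta\in(b,1/2)$ and $r\ge v$ with $\beta e(r)\ge b$. By Markov's inequality, every reference position is an $r$-hub. By (2), a rule of range $R$ stays within $R+r$ of it. Each three-dimensional link distance therefore grows by a factor of at most $1+(R+r)/H$, and

$$G=\big(1+(R+r)/H\big)^\alpha$$

compensates on all links. Apply Theorem 1 and Corollary 1. Under the noise condition, $\Phi_t$ and $J_t+K_t$ are nonnegative and nondecreasing in each $e_{i,t}$, which proves the claim about the ATL.

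For the lower bounds, take $r=v$ and $0<\beta<\min\{b-e(v),\,1-1/(4c_2)\}$. The $r$-hubs of any admissible motion then form a reference trajectory. A drone at distance $d\ge v$ from such a hub has

$$\bar e_t\ge(1-\beta)\big(1-\exp(-\gamma(d-v)^\alpha/G)\big).$$

Since $1-\beta>1/(4c_2)$, the constraint $\Phi_t<1$ forces $d\le v+O(G^{1/\alpha})$. The rule thus has range $2v+O(G^{1/\alpha})$, and Theorem 1 and Corollary 1 apply again. ∎

For path loss exponent $3.4$, the asymptotic cost per halving of $\delta$ is about $10.2$ dB for a causal drone and $5.1$ dB with sufficient preview.

## V. Conclusions

A drone orchestrator must be strictly faster than its devices to keep a changing majority within bounded range. We have determined the trade-off between speed, preview and range up to absolute constants, and the resulting power margins in the model of [1]. These are worst-case results in the open plane, and the constants have not been optimized. The sharp constants, and the effect of confining the devices to a fixed region, remain open.

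## Appendix: Proof of Theorem 1

Rescale so that $r=1$ and $v\le1$, and write $s=1+\delta$. Two devices of share $1/2$ at distance $2$ show that every achievable range is at least $1$. Parts A and B complete the upper bounds. Parts C and D prove the remaining lower bounds.

### A. Construction of the escort

In each round, select a $1$-hub $x_t$ by a fixed rule.

**Case $\beta>1/60$.** For large $C_0$ we have $W\ge2+4/\delta$. Put $m_t=x_t$, and let $\mathcal E_t$ be the convex hull of those discs

$$B\big(x_j,\ W-sv(t-j)\big),\qquad 0\le j\le t,$$

that have nonnegative radius. By (2), disc $j$ lies in $B(x_t,W+2-\delta v(t-j))$. This gives (3), since $\zeta\ge2$.

A disc of radius at least $sv$ lies in $\mathcal E_{t+1}+B(0,sv)$. A disc of smaller radius has $\delta v(t-j)\ge2$, so it lies in $B(x_t,W)$, whose radius is at least $sv$. Convexity now gives (4).

**Case $\beta\le1/60$.** Let $\phi$ be the odd function with

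$$\phi'(w)=\frac1{1+\max\{|w|-5,0\}^2}.$$

It is $C^2$ and equals the identity on $[-5,5]$. Moreover,

$$|\phi|<7,\qquad |\phi''|\le1,\qquad \frac1{1+w^2}\le\phi'(w)\le\min\Big\{1,\frac C{1+w^2}\Big\}.$$

Fix $\epsilon\in(0,\beta]$, to be chosen below. For a configuration $u$, define

$$y=\arg\min_{y'}\sum_i\pi_i\sqrt{1+|u_i-y'|^2},\qquad z_i=u_i-y,\qquad q_i=1+\epsilon|z_i|^2 .$$

For a unit vector $\theta$, let $h=h(\theta)$ be the unique solution of

$$\sum_i\pi_i\phi(w_i)=0,\qquad w_i=\frac{\theta\cdot u_i-h}{q_i}. \tag{5}$$

By the implicit function theorem, $y$ and $h$ are $C^2$ in their arguments. Also, $h(-\theta)=-h(\theta)$. We show that $h+W$ is the support function of an escort.

Interpolate the device motion linearly between rounds. At every instant, a group $\mathcal Q$ of share at least $1-\beta$ lies in some disc $B(x,2)$. At round $t$ itself, take $x=x_t$ and let $\mathcal Q$ consist of the devices in $B(x_t,1)$.

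*Step 1: Location.* Comparing the objective defining $y$ at $y$ and at $x$ gives $(1-2\beta)|y-x|\le2+\sqrt5$. Hence $|y-x|\le5$, and $|z_i|\le7$ on $\mathcal Q$. It follows that

$$Z_0:=\sum_{i\in\mathcal Q}\frac{\pi_i}{q_i}\ge\frac12,\qquad Y:=\sum_i\frac{\pi_i|z_i|^2}{q_i}\le49+\frac\beta\epsilon\le\frac{50\beta}\epsilon. \tag{6}$$

Let $m=Z_0^{-1}\sum_{i\in\mathcal Q}\pi_iu_i/q_i$. For a trial value $h$ with $|h-\theta\cdot m|\le1$, we have $|w_i|\le5$ on $\mathcal Q$. This group then contributes exactly $Z_0(\theta\cdot m-h)$ to (5). The other devices contribute at most $7\beta$ in absolute value. By monotonicity, the solution satisfies

$$|h-\theta\cdot m|\le14\beta. \tag{7}$$

Define $Z=\sum_i\pi_i\phi'(w_i)/q_i\in[1/2,1]$ and the probability weights $\omega_i=\pi_i\phi'(w_i)/(q_iZ)$. Since $|y-m|\le7$, we have $|\theta\cdot u_i-h|\le|z_i|+8$. Therefore

$$\omega_i\ge\frac{\pi_i}{q_i(1+w_i^2)}\ge\frac{c\,\pi_i}{1+|z_i|^2},\qquad \sum_i\omega_iw_i^2|z_i|^2\le CY. \tag{8}$$

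*Step 2: Speed.* Measure time so that a round lasts $v$. The device velocities $\xi_i$ then satisfy $|\xi_i|\le1$. Put $V=\sum_i\omega_i|\xi_i-\theta|^2$.

Let $A_i$ be the Hessian of $\sqrt{1+|z|^2}$ at $z_i$. Its eigenvalues are $(1+|z_i|^2)^{-3/2}$ and $(1+|z_i|^2)^{-1/2}$, so $\sum_i\pi_iA_i\succeq cI$. Differentiating the optimality condition for $y$ gives $\sum_i\pi_iA_i(\xi_i-\dot y)=0$. By Cauchy–Schwarz and (8),

$$|\dot y-\theta|\le C\sum_i\frac{\pi_i|\xi_i-\theta|}{\sqrt{1+|z_i|^2}}\le C\sqrt V. \tag{9}$$

Differentiating (5) in time gives

$$\dot h=\sum_i\omega_i\big[\theta\cdot\xi_i-2\epsilon w_i\,z_i\cdot(\xi_i-\dot y)\big].$$

We have $\theta\cdot\xi_i\le1-|\xi_i-\theta|^2/2$. Applying Cauchy–Schwarz with (8) and (9), maximizing over $V$, and using (6), we obtain

$$\dot h\le1-\frac V2+C\epsilon\sqrt{YV}\le1+C\epsilon^2Y\le1+C_1\beta\epsilon,$$

where $C_1$ is absolute. Choose $\epsilon=\min\{\beta,\ \delta/(C_1\beta)\}$. The bound for $\theta$ and $-\theta$ then gives $|\dot h|\le s$.

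*Step 3: Convexity.* Parametrize $\theta$ by its angle. Primes on $\theta$, $h$, $g$ and $w_i$ denote angular derivatives, where $g=h-\theta\cdot y$. One differentiation of (5) gives $g'=\sum_i\omega_i\,\theta'\cdot z_i$, so $(g')^2\le2Y$. Since $w_i'=(\theta'\cdot z_i-g')/q_i$, it follows that $\sum_i\pi_i(w_i')^2\le6Y$.

Next, $w_i''=-w_i-(h+h'')/q_i$. A second differentiation of (5) therefore gives

$$Z\,(h+h'')=\sum_i\pi_i\big[\phi''(w_i)(w_i')^2-\phi'(w_i)w_i\big].$$

Consequently,

$$|h+h''|\le C(1+Y)\le C\beta/\epsilon\le CW_*.$$

A $2\pi$-periodic $C^2$ function $k$ with $k+k''\ge0$ is the support function of a compact convex set [11]. For large $C_0$, this applies to $k=h+W$. Let $\mathcal E_t$ be that set at round $t$, and let $m_t=m\in B(x_t,1)$. Then (7) gives (3), and $|\dot h|\le s$ gives (4). This proves Lemma 1, and with it the causal upper bound.

### B. Upper bound with preview

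In Algorithm 2 we have $\ell\asymp W_*$ and $\ell\ge4\zeta$. Properties (3) and (4) imply

$$|m_t-m_{t'}|\le sv|t-t'|+2\zeta. \tag{10}$$

Write $\bar m_k=m_{kn}$ and $\bar{\mathcal E}_k=\mathcal E_{kn}$. Then

$$B(\bar m_k,\ell+2\zeta)\subset\bar{\mathcal E}_k\subset B(\bar m_k,\ell+4\zeta),$$

and (10) gives $\bar m_k\in\bar{\mathcal E}_{k+1}$.

*Waypoints.* The algorithm maintains $a_k\in\bar{\mathcal E}_{k+1}$, which holds for $k=0$. Indeed, if $a_{k-1}\in\bar{\mathcal E}_k$, then $B(a_{k-1},\ell)$ meets $\bar{\mathcal E}_{k+1}$ by (4), so $a_k$ is well defined. Moreover, $|a_{k-1}-\bar m_k|\le\ell+4\zeta$, so $|b_k-\bar m_k|\le4\zeta$. A free waypoint is thus within $4\zeta$ of $\bar m_k$.

If $a_k$ is forced, then $\bar m_k\notin B(a_{k-1},\ell)$. The segment from $a_k$ to $\bar m_k$ lies in $\bar{\mathcal E}_{k+1}$, so by minimality it meets that disc only at $a_k$. Hence $|a_k-a_{k-1}|=\ell$ and $(\bar m_k-a_k)\cdot(a_k-a_{k-1})\ge0$. It follows that

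$$|a_k-\bar m_k|^2\le(\ell+4\zeta)^2-\ell^2\le12\ell\zeta. \tag{11}$$

The same bound holds for free waypoints.

*Legs with a forced endpoint.* On such a leg, $|\bar m_k-\bar m_{k-1}|\ge\ell-4\zeta$. If $a_{k-1}$ is forced, this follows from $b_{k-1}\notin\bar{\mathcal E}_k$. If $a_{k-1}$ is free and $a_k$ is forced, it follows from $|\bar m_k-a_{k-1}|>\ell$.

For $t=(k-1+\lambda)n$ with $0\le\lambda\le1$, inequality (10) now gives

$$\begin{aligned}
&|m_t-(1-\lambda)\bar m_{k-1}-\lambda\bar m_k|^2\\
&\quad=(1-\lambda)|m_t-\bar m_{k-1}|^2+\lambda|m_t-\bar m_k|^2-\lambda(1-\lambda)|\bar m_k-\bar m_{k-1}|^2\\
&\quad\le(1-\lambda)(\lambda\ell+2\zeta)^2+\lambda\big((1-\lambda)\ell+2\zeta\big)^2-\lambda(1-\lambda)(\ell-4\zeta)^2\\
&\quad\le5\ell\zeta .
\end{aligned}$$

Together with (11), this keeps the straight flight within $C\sqrt{\ell\zeta}$ of $m_t$.

*Legs with two free endpoints.* Let $o_1,\dots,o_{n-1}$ be an orthonormal basis of $\mathbb R^{n-1}$, and put $\chi^2=12\ell\zeta+36\zeta^2$. Define a map from a finite subset of $\mathbb R\times\mathbb R^{n-1}$ to the plane by

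$$(0,0)\mapsto a_{k-1},\qquad(\ell,0)\mapsto a_k,\qquad(svj,\chi o_j)\mapsto m_{(k-1)n+j}\quad(0<j<n).$$

This map is $1$-Lipschitz. The two endpoint images are at most $\ell$ apart. For any other pair whose first coordinates differ by $d\le\ell$, the images are at most $d+6\zeta\le\sqrt{d^2+\chi^2}$ apart, by (10).

Kirszbraun's theorem [12] states that a $1$-Lipschitz map from a subset of one Euclidean space to another has a $1$-Lipschitz extension to the whole space. Let $p_{(k-1)n+j}$ be the image of $(svj,0)$ under such an extension. This path joins the waypoints, obeys the speed limit, and stays within $\chi\le C\sqrt{\ell\zeta}$ of $m_t$.

The range of Algorithm 2 is therefore at most

$$2+C\sqrt{\beta W_*}\le C\big(1+\beta^{3/2}/\sqrt\delta\big),$$

and its preview satisfies $2nv\le CW_*$.

### C. Lower bound with full knowledge

We may assume $\delta\le\beta^3$, since otherwise $R\ge1$ suffices. Take $N=\lceil1/\beta\rceil$ devices with equal shares. Then $N+1\le2/\beta$, and any one device may stray. Set

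$$\tau_0=\frac1{2N\delta},\qquad \varphi=\sqrt{12(N+1)\delta}<\pi,\qquad S=(1+2\delta)\tau_0+1,\qquad \varrho=\frac S{2\varphi}.$$

Note that $S=\tau_0(1+\varphi^2/6)$. We describe a continuous motion with device speeds at most $1$, and sample it at time intervals $v$.

A point $x$ travels around a circle of radius $\varrho$ at speed $1+2\delta$. A device begins its cycle on the circle, an arc length $1$ ahead of $x$. It follows the circle at speed $1$ for time $N\tau_0$, at which point $x$ has caught up. It then spends time $\tau_0$ crossing the chord of an arc of length $S$, and arrives an arc length $1$ ahead of $x$ again. The crossing is feasible because the chord has length

$$S\,\frac{\sin\varphi}{\varphi}\le\frac S{1+\varphi^2/6}=\tau_0 .$$

Shift the cycles of successive devices by $\tau_0$. At most one device is then inside a chord at any time, so $x$ is always a $1$-hub.

A drone of range $R$ stays within $X=R+1$ of the sampled points $x_t$. Let $d=|x_{t+1}-x_t|$ and $\theta_t=(x_{t+1}-x_t)/d$, so that $|\theta_{t+1}-\theta_t|=d/\varrho$. Summation by parts gives

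$$svT\ge\sum_{t<T}\theta_t\cdot(p_{t+1}-p_t)\ge Td-2X-TXd/\varrho .$$

Letting $T\to\infty$ yields $sv\ge d(1-X/\varrho)$.

If $\varrho>X+1$, then $d=2\varrho\sin\frac{(1+2\delta)v}{2\varrho}\ge(1+2\delta)v(1-1/\varrho)$. Hence

$$1+\delta\ge(1+2\delta)\Big(1-\frac{X+1}\varrho\Big),$$

and so $X+1\ge\varrho\delta/2$. This last inequality is trivial if $\varrho\le X+1$. In both cases,

$$3R\ge X+1\ge\frac{\varrho\delta}2\ge\frac1{8N\varphi}\ge\frac{c\,\beta^{3/2}}{\sqrt\delta}.$$

### D. Lower bound with short preview

Take the same $N$ devices and a causal rule of range $R$, and put $X=R+1$. As in the theory of stable sets for differential games [13], we study all the positions that the rule can occupy in a given configuration.

For a configuration $u$ that has a $1$-hub, define $\mathcal P(u)$ as follows. A point $p$ belongs to it if, for some rigid motion $g$, some finite admissible history ends in $g(u)$ with the drone at $g(p)$. This set is nonempty. Let $f(u,\theta)$ be its support function. Then:

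- $f(u,\cdot)$ is sublinear.
- $f(Ou+x,O\theta)=f(u,\theta)+O\theta\cdot x$ for every rotation $O$ and translation $x$.
- If the origin is a $1$-hub of $u$, then $|f(u,\theta)|\le X$ for unit $\theta$, by (2).
- If each device moves at most $v$ between $u$ and $u'$, then $|f(u,\theta)-f(u',\theta)|\le sv$ for unit $\theta$. This follows by extending histories by one round.

*Step 1: Reshaping a moving swarm.* Suppose all devices except $j$ lie in $B(0,1)$ in both $u$ and $u'$. Suppose also that, for a unit vector $\theta$ and some $\nu>0$, the displacements $d_i=u_i'-u_i$ satisfy $|d_i|^2\le-2\nu\,\theta\cdot d_i$. We claim that

$$f(u',\theta)\le f(u,\theta)+\delta(\nu+1). \tag{12}$$

Round $\nu$ up to a multiple $\nu'$ of $v$. Then $|d_i+\nu'\theta|\le\nu'$ for all $i$. The straight motion from $u$ to $u'+\nu'\theta$ in $\nu'/v$ rounds is therefore admissible. Hence $f(u',\theta)+\nu'\le f(u,\theta)+s\nu'$, which proves (12).

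*Step 2: An influential device.* Let $\theta_0=(1,0)$. Move the devices from the origin to $\theta_0$ one at a time. The total increase of $f(\cdot,\theta_0)$ is $1$, so the move of some device $j$ contributes at least $1/N$.

Let $U(z)$ be the configuration with the devices before $j$ at $\theta_0$, those after $j$ at the origin, and device $j$ at $z$. Define

$$\Gamma(a)=f\big(U(a\theta_0),\theta_0\big)-f\big(U(0),\theta_0\big).$$

Then $\Gamma(1)\ge1/N$ and $|\Gamma|\le2X$.

*Step 3: The influence is nearly convex.* We claim that, for $a\ge1$, $0<\lambda\le a$ and $0<\Delta\le1$,

$$2\Gamma(a)-\Gamma(2a+4\lambda)\le X\Delta^2+\frac{292\,\delta a^2}{\lambda\Delta^2}. \tag{13}$$

Let $O_\pm$ be the rotations by $\pm\Delta$, and put $\theta_\pm=O_\pm\theta_0$. Choose $z$ with $\theta_0\cdot z=a+\lambda$ and $\theta_-\cdot z=-\lambda$. Then $\theta_+\cdot z\le2a+3\lambda$ and $|z|\le2a+3a/\sin\Delta\le6a/\Delta$. Consider three choices of $(u,u',\theta)$:

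$$\big(U(z),\,U(a\theta_0),\,\theta_0\big),\qquad\big(O_-U(0),\,U(z),\,\theta_-\big),\qquad\big(O_+U((2a+4\lambda)\theta_0),\,U(z),\,\theta_+\big).$$

In each, $\theta\cdot d_j\le-\lambda$ and $|d_j|\le12a/\Delta$. Every other displacement is $0$ or $\theta_0-\theta$, and so satisfies $|d_i|^2=-2\theta\cdot d_i$. Thus (12) applies with $\nu=72a^2/(\lambda\Delta^2)\ge1$. Its error term is at most $E=73\delta a^2/(\lambda\Delta^2)$.

Writing $f_0=f(U(0),\theta_0)$, we obtain

$$\begin{aligned}
f_0+\Gamma(a)&\le f(U(z),\theta_0)+E,\\
f(U(z),\theta_-)&\le f_0+E,\\
f(U(z),\theta_+)&\le f_0+\Gamma(2a+4\lambda)+E.
\end{aligned}$$

Since $\theta_++\theta_-=2\cos\Delta\;\theta_0$, sublinearity and $|f|\le X$ give

$$2f(U(z),\theta_0)\le f(U(z),\theta_+)+f(U(z),\theta_-)+X\Delta^2 .$$

Combining these four inequalities proves (13).

*Step 4: A scale at which convexity fails.* Let $\psi(a)=a+a^{2/3}$ and

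$$w=\sup_{a\ge1}\frac{\Gamma(a)}{\psi(a)}\ge\frac1{2N}.$$

Since $\Gamma$ is bounded, $w$ is finite and maximizing sequences are bounded. We can therefore choose $a\ge1$ with $\Gamma(a)\ge w(\psi(a)-1/40)$. Put $\lambda=a^{2/3}/40$. Using $\psi'\le2$ on $[1,\infty)$,

$$2\Gamma(a)-\Gamma(2a+4\lambda)\ge w\Big[(2-2^{2/3})a^{2/3}-8\lambda-\frac1{20}\Big]\ge\frac{wa^{2/3}}8 .$$

Take $\Delta^2=wa^{2/3}/(16X)$. This is at most $1$, because $wa^{2/3}\le\Gamma(a)\le2X$. Substituting in (13) gives

$$\frac{wa^{2/3}}{16}\le\frac{C\,\delta X a^{2/3}}{w}.$$

The powers of $a$ cancel, leaving $X\ge cw^2/\delta\ge c\beta^2/\delta$. Together with $R\ge1$, this proves $R_0\ge cW_*$.

*Step 5: Short preview.* Consider a rule with finite preview $\Lambda$ and range $R$. Feed it the true motion preceded by $\Lambda$ copies of the initial configuration. Its output in round $t$ is causal and is an $R$-hub of round $\max\{0,t-\Lambda\}$. It is therefore an $(R+\Lambda v)$-hub of round $t$.

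Thus $R_\Lambda\ge R_0-\Lambda v$. This is at least $R_0/2$ when $\Lambda v$ is a sufficiently small multiple of $W_*$, which completes the proof of Theorem 1. ∎
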